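# Exact facet conditions for multi-term relaxations in Boolean logical pattern generation

Claude

*Autonomous unpublished manuscript*

**Abstract** Yan and Ryoo used stars in a graph of the data to strengthen the McCormick relaxation of LAD pattern generation, and gave facet results for the polytope of the stars alone. We study the polytope of an entire dataset, assuming that it is full-dimensional. We determine all facets whose objective terms are pairwise in conflict and whose literal coefficients obey a sign condition. For a set of stars with a constant attribute, these facets correspond one-to-one, apart from trivial ones, to the facets of the convex hull of the 0–1 points other than the centers. The star inequalities arise from at most $2n$ bounds, whereas there can be $2^{\Omega(\sqrt n)}$ further facets. Under a mild regularity condition, we also determine all facet-defining multi-term McCormick inequalities, with arbitrary terms and coefficients. Finally, one semidefinite relaxation of polynomial size implies the first class for all sets of conflicting terms at once.

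**Keywords** Logical analysis of data · Pattern · 0–1 multilinear programming · Facet-defining inequalities · Star · Clique · Forbidden vertices

## 1 Introduction

Logical Analysis of Data (LAD) classifies observations by conjunctions of literals that hold on some $+$ observations and on no $-$ observation [3]. Let $S^+$ and $S^-$ index the $m^+\ge1$ and $m^-\ge1$ observations of the two types, all distinct. The attributes are $N=\{1,\dots,n\}$ and the literals are $\mathcal N=\{1,\dots,2n\}$. Attribute $k$ has the literals $k$ and $n+k$, and $j^c$ is the negation of literal $j$.

A *point* is a vector $z\in\{0,1\}^{2n}$ with $z_j+z_{j^c}=1$ for all $j$. Each observation $A_i$ is a point. Put
$$J_i=\{j\in\mathcal N: A_{ij}=0\},\qquad I_j=\{i\in S^+:A_{ij}=0\},$$
and write $y(C)=\sum_{i\in C}y_i$.

Pattern generation maximizes $\sum_{i\in S^+}\prod_{j\in J_i}(1-x_j)$, plus a linear function, over the 0–1 vectors at which the corresponding sum over $S^-$ vanishes [11]. With a variable $y_i$ for each objective term, the McCormick model has the constraints
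$$x_j+x_{j^c}\le1\quad(j\in N),\tag{1}$$
$$x(J_\ell)\ge1\quad(\ell\in S^-),\qquad 0\le y_i\le1-x_j\quad(i\in S^+,\ j\in J_i).\tag{2}$$
A *solution* is a 0–1 vector $(x,y)$ satisfying (1) and (2). Let $P$ be the convex hull of the solutions. Allowing continuous $y$ gives the same hull.

Yan and Ryoo strengthened the constraints on $x$ in [12] and those on $y$ in [13]. The main results of [13], Theorems 3–6, concern the leaves $U$ of a suitable set of stars and the inequalities
$$y(U\cap I_j)\le1-x_j.\tag{3}$$
Their facet statements refer to a polytope $\operatorname{conv}(\Xi)$, which is $P$ after all observations outside the stars have been discarded.

The same authors later replaced stars by cliques [14] and gave facet conditions for three types of clique inequalities [15]. These papers are the closest work. We did not have their full texts at hand. We claim no novelty for clique inequalities as such, and special cases of Theorem 2 below may appear there. Conflicts between observations are also studied in [9].

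This paper improves the results of [13] in three ways.

1. **Any number of literals.** We find every facet of $P$ whose $y$-variables belong to a clique and whose $x$-coefficients obey a sign condition (Theorems 1 and 2). The criterion is necessary and sufficient, refers to the whole dataset, and can be tested in polynomial time. For the star sets of [13] it becomes a bijection with the facets of a polytope determined by the centers (Theorem 3).
2. **Any terms and coefficients.** For a regular literal $j$, we find every facet of the form $ay\le1-x_j$, within a larger family that also involves $x_{j^c}$ (Theorem 4). Every literal is regular if $m^-<2^{n-2}$. One such facet can close a gap of a factor $(m^+-1)/2$ left by all valid inequalities supported on cliques.
3. **No selection of stars or cliques.** One semidefinite relaxation of polynomial size implies all inequalities of item 1 (Theorem 5).

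Dropping either half of the sign condition makes even validity coNP-hard to decide, already for star sets (Proposition 1).

We use results of Angulo, Ahmed, Dey and Kaibel [1] on the cube with forbidden vertices. Our $y$-coefficients in item 1 are optimal lifting coefficients for a disjunction. Qu and Lee [7, Theorem 3] show that such lifting preserves the facets of a full-dimensional member of the disjunction. Their result does not apply here, because we lift from a face of dimension $n$ in $\mathbb R^{2n}$.

Section 2 proves the results, Sect. 3 illustrates their strength, and Sect. 4 concludes.

## 2 Main results

A *term* is a vector $x\in\{0,1\}^{2n}$ satisfying (1). It *covers* a point $z$ if $x\le z$. Attribute $k$ is *free* in $x$ if $x_k=x_{n+k}=0$. A *pattern* is a term that covers no $-$ observation, so any term above a pattern is a pattern. Thus a 0–1 vector $(x,y)$ is a solution exactly when $x$ is a pattern covering every $A_i$ with $y_i=1$.

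We write $z^k$ for the point $z$ with attribute $k$ flipped, $\wedge$ for the componentwise minimum, and $e_j$ for a unit vector. Let
$$T=\{\text{points}\}\setminus\{A_\ell:\ell\in S^-\},\qquad K=\operatorname{conv}(T).$$
Throughout, we assume:

**(A)** For every attribute $k$ there is $z\in T$ with $z^k\in T$.

This holds whenever $m^-<2^{n-1}$, and it is equivalent to $P$ being full-dimensional. Indeed, under (A), the patterns $z,z^k,z\wedge z^k$ and the solutions $(A_i,0),(A_i,e_i)$ yield all unit directions. If (A) fails for $k$, no pattern leaves $k$ free. Assumption (A) also gives $\dim K=n$.

**Definition 1** Two $+$ observations *conflict* if no pattern covers both, that is, if $A_i\wedge A_{i'}$ is not a pattern. A *clique* is a possibly empty set $C\subseteq S^+$ of pairwise conflicting observations.

**Definition 2** ([13]) A *star* consists of a $-$ observation $A_\ell$, its *center*, and one or more $+$ observations of the form $A_\ell^k$, its *leaves*. A *star set* is a family of stars with two properties:

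- Some literal is false at all centers and leaves.
- For distinct leaves $A_\ell^k$ and $A_{\ell'}^{k'}$, the centers differ in $k$ if $k=k'$, and agree in at least one of $k,k'$ if $k\ne k'$.

The leaves of a star set form a clique. Up to symmetry, two leaves as above differ in $k$. A term covering both therefore leaves $k$ free and covers $A_\ell$.

### 2.1 Facets from a clique and from a set of stars

Fix a clique $C$. A literal $j$ of attribute $k$ is *forced* if $A_i^k\notin T$ for every $i\in C$ with $A_{ij}=1$. This includes the case that no such $i$ exists. Let $\Phi$ be the set of forced literals, and define
$$\hat x_j=\begin{cases}1-x_{j^c},&j^c\in\Phi,\\ x_j,&j^c\notin\Phi.\end{cases}$$
Note that $\hat z=z$ for every point $z$.

A vector $c\in\mathbb R^{2n}_+$ is *reduced* if $c_jc_{j^c}=0$ for all $j$. On the set of points, every affine function equals $cz$ plus a constant, for a unique reduced $c$. Let $h(c)=\max_{z\in T}cz$, and let $T_c$ be the set of maximizers. For reduced $c$, consider
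$$c\hat x+\sum_{i\in C}\bigl(h(c)-cA_i\bigr)y_i\le h(c).\tag{4}$$

For $c=e_j$ and $j^c\notin\Phi$, this is (3) with $U=C$. For $c=e_j$ and $j^c\in\Phi$, it is the stronger inequality $y(C\cap I_j)\le x_{j^c}$.

**Definition 3** An inequality $\alpha x+\beta y\le\gamma$ is *$C$-admissible* if $\beta$ vanishes outside $C$ and
$$\alpha_j<0\quad\Longrightarrow\quad j\in\Phi\ \text{ and }\ \alpha_{j^c}\ge0.$$

The sign condition holds whenever $\alpha\ge0$. It also holds for (4), which contains at most one variable of each attribute. The inequalities $y_i\le x_j$ of [13, Lemma 1] are $\{i\}$-admissible, and the cover inequalities in (2) are $\emptyset$-admissible.

**Lemma 1** *Let $\Lambda\subseteq\mathcal N$ contain no pair $j,j^c$. Every solution $(x,y)$ has a witness $z\in T$ with the following properties:*

- *$x\le z$, and $z=A_i$ if $y_i=1$ for some $i\in C$;*
- *$\hat x_j\le z_j$ for all $j\in\Lambda$, with equality if $j^c\in\Phi$.*

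*Proof* Suppose $y_i=1$ for some $i\in C$, which is then unique. Take $z=A_i$. If $j^c\notin\Phi$, then $\hat x_j=x_j\le z_j$. If $j^c\in\Phi$, then $x_{j^c}=A_{ij^c}$. Otherwise the attribute $k$ of $j$ would be free with $A_{ij^c}=1$, and $x$ would cover $A_i^k\notin T$. Hence $\hat x_j=z_j$.

Suppose instead that $y(C)=0$. Extend $x$ to a point $z$, choosing in each free attribute the literal of $\Lambda$ if there is one. Then $z\in T$, and $z_j=1-x_{j^c}\ge x_j$ for all $j\in\Lambda$. □

**Theorem 1** *For every clique $C$ and reduced $c$, inequality (4) is valid for $P$. Every valid $C$-admissible inequality is a nonnegative combination of one inequality (4), the inequalities (1), $y(C)\le1$ and $y\ge0$. In particular, every $C$-admissible facet is defined by one of these.*

*Proof* Apply Lemma 1 with $\Lambda=\operatorname{supp}c$. If $y_i=1$ with $i\in C$, then $c\hat x\le cA_i$. If $y(C)=0$, then $c\hat x\le cz\le h(c)$. This proves validity.

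Let $\alpha x+\beta y\le\gamma$ be valid and $C$-admissible. Name the literals of each attribute $k$ so that $\alpha_j\ge\alpha_{j^c}$. Set
$$c_j=\alpha_j-\alpha_{j^c},\qquad c_{j^c}=0,\qquad \lambda_k=\begin{cases}\alpha_j,&j^c\in\Phi,\\ \alpha_{j^c},&j^c\notin\Phi.\end{cases}$$
Admissibility gives $\lambda_k\ge0$. In both cases
$$c_j\hat x_j+\alpha_{j^c}-\alpha_jx_j-\alpha_{j^c}x_{j^c}=\lambda_k(1-x_j-x_{j^c}).$$

Let $\kappa$ be the sum of the $n$ numbers $\alpha_{j^c}$, so that $\alpha z=cz+\kappa$ at every point. Validity at the solutions $(z,0)$ with $z\in T$, and at $(A_i,e_i)$ with $i\in C$, gives
$$\varepsilon:=\gamma-\kappa-h(c)\ge0,\qquad \mu_i:=\gamma-\kappa-cA_i-\beta_i\ge0.$$
Summing the identities above shows that $\gamma-\alpha x-\beta y$ equals the slack of (4) plus
$$\sum_{k\in N}\lambda_k(1-x_k-x_{n+k})+\varepsilon\bigl(1-y(C)\bigr)+\sum_{i\in C}\mu_iy_i .$$
The last assertion follows because $P$ is full-dimensional. □

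We next decide which inequalities (4) define facets. Let $W$ be the set of attributes having a literal in $\Phi\cup\operatorname{supp}c$. Call an attribute *pinned* if both its literals are forced.

**Theorem 2** *Let $C$ be a clique and let $c\ne0$ be reduced. Then (4) defines a facet of $P$ if and only if the following three conditions hold.*

**(F1)** *The projection of $T_c$ onto the attributes in $W$ has affine dimension $|W|-1$.*

**(F2)** *For every pinned attribute $k$, some $z\in T_c$ has $z^k\in T$.*

**(F3)** *For every $i\in S^+\setminus C$ there is $z\in T_c\cup\{A_{i'}:i'\in C\}$ such that $z\wedge A_i$ is a pattern, and $z_j\le A_{ij}$ whenever $c_j>0$ and $j^c\notin\Phi$.*

*For rational $c$, these conditions can be tested in polynomial time.*

*Proof* Let $F$ be the face defined by (4). It contains $(z,0)$ for $z\in T_c$ and $(A_i,e_i)$ for $i\in C$. Extend $\operatorname{supp}c$ to a set $\Lambda$ with exactly one literal of each attribute in $W$, adding only literals $j$ with $j^c\in\Phi$. By Lemma 1 and equality in (4), the witness $z$ of a solution in $F$ satisfies
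$$\hat x_j=z_j\quad(j\in\Lambda),\qquad\text{and}\qquad z\in T_c\ \text{ if }y(C)=0.\tag{5}$$

*Step 1. The condition in (F3) holds for $i$ if and only if $F$ contains a solution with $y_i=1$.*

Given such a solution, take its witness $z$. The term $z\wedge A_i\ge x$ is a pattern. By (5), $z_j=x_j\le A_{ij}$ whenever $c_j>0$ and $j^c\notin\Phi$.

Conversely, given $z$, put $x=z\wedge A_i$. Put $y=e_i$ if $z\in T_c$, and otherwise $y=e_i+e_{i'}$, where $z=A_{i'}$. This is a solution with $\hat x_j\ge z_j$ on $\operatorname{supp}c$. The left side of (4) is therefore at least $h(c)$, so the solution lies in $F$.

*Step 2. Two spaces of equations.*

Let $\mathcal E$ be the space of affine functions of $(x,y)$ that vanish on $F$. Let $\mathcal G$ be the space of affine functions of $(z_j)_{j\in\Lambda}$ that vanish on $T_c$. Then $F$ is a facet exactly when $\dim\mathcal E=1$, and (F1) says that $\dim\mathcal G=1$. Moreover $\mathcal G\neq\{0\}$, since it contains $h(c)-cz$. For $g\in\mathcal G$ put
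$$\tilde g(x,y)=g(\hat x)-\sum_{i\in C}g(A_i)y_i .$$
By (5), $\tilde g\in\mathcal E$. The linear map $g\mapsto\tilde g$ is injective, because the $\hat x_j$ with $j\in\Lambda$ involve distinct variables.

*Step 3. Necessity.*

Let $F$ be a facet. Step 2 gives (F1). Since (4) contains an $x$-variable, $F$ lies in no hyperplane $y_i=0$, and Step 1 gives (F3).

Let $k$ be pinned. Since (4) contains at most one variable of $k$, the facet does not lie in $x_k+x_{n+k}=1$. So some solution in $F$ leaves $k$ free, and its witness $z$ has $z^k\in T$. As $k$ is pinned, $z$ is not an observation of $C$. Thus $y(C)=0$ and $z\in T_c$, which proves (F2).

*Step 4. Sufficiency.*

Assume (F1)–(F3), and let $f=\alpha x+\beta y-\gamma\in\mathcal E$. For $i\notin C$, take the solution from Step 1 and lower $y_i$ to $0$. It stays in $F$, so $\beta_i=0$.

Now let $x_j$ be a variable that appears in no $\hat x_{j'}$ with $j'\in\Lambda$, and hence not in (4). Let $k$ be its attribute. We show that $\alpha_j=0$.

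*Case 1* ($j\notin\Phi$). Some $i\in C$ has $A_{ij}=1$ and $A_i^k\in T$. Then both $(A_i,e_i)$ and $(A_i-e_j,e_i)$ lie in $F$.

*Case 2* ($j\in\Phi$). Here $k\in W$ and $\hat x_{j^c}=1-x_j$, so $j^c\notin\Lambda$ and $j\in\Lambda$. Since $\hat x_j$ is not $x_j$, we get $j^c\in\Phi$. Thus $k$ is pinned, and (F2) provides a pair $z,z^k$. Because $c_{j^c}=0$, the member $z'$ of this pair with $z'_j=1$ lies in $T_c$. Then both $(z',0)$ and $(z'-e_j,0)$ lie in $F$.

It follows that $f=g(\hat x)+\sum_{i\in C}\beta_iy_i$ for an affine function $g$ of the coordinates in $\Lambda$. Evaluating at $(z,0)$, $z\in T_c$, gives $g\in\mathcal G$. Evaluating at $(A_i,e_i)$, $i\in C$, gives $f=\tilde g$. Hence $\dim\mathcal E=\dim\mathcal G=1$.

*Step 5. Complexity.*

Group the points of $T$ by their shortest prefix that is not a prefix of a $-$ observation. This partitions $T$ into at most $nm^-$ subcubes [1, Proposition 15]. The maximizers of $c$ in a subcube form a subcube, so we obtain $h(c)$ and a similar partition of $T_c$.

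Condition (F1) is then a rank computation. For (F2), it suffices to inspect $\min\{|T_c|,m^-+1\}$ points of $T_c$. For (F3), try the observations of $C$ and, in each subcube of $T_c$, the point nearest to $A_i$. That point agrees with $A_i$ wherever any point of the subcube does. □

In the setting of [13], the three conditions reduce to one.

**Theorem 3** *Suppose that $C=S^+$ is a clique and that some literal $j_0$ is false at every observation. This holds if the data form a star set. Then (A) holds, and passing from $cz\le h(c)$ to (4) is a bijection between*

- *the facets of $K$ other than $z_{j_0}\ge0$, and*
- *the $C$-admissible facets of $P$ other than (1), $y_i\ge0$ and $x_{j_0}\ge0$.*

*Proof* Let $k_0$ be the attribute of $j_0$. Every point with $z_{j_0}=1$ lies in $T$, and in particular $A_i^{k_0}\in T$ for $i\in C$. Hence (A) holds and $k_0$ is not pinned. Also $j_0\in\Phi$, so $k_0\in W$. Condition (F3) is void.

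Let $cz\le h(c)$ define a facet of $K$ other than $z_{j_0}\ge0$. Then $T_c$ spans a hyperplane whose equation involves only attributes in $W$, which gives (F1). Some $z\in T_c$ has $z_{j_0}=1$. This point has $z^k\in T$ for all $k\ne k_0$, which gives (F2). So (4) defines a facet of $P$.

Restricting (4) to $K\times\{0\}$ returns $cz\le h(c)$. The map is therefore injective, and it produces none of the excluded inequalities.

Conversely, take a facet of the second kind. It is not $y(C)\le1$, which is the sum of the valid inequalities $y(C)+x_{j_0}\le1$ and $-x_{j_0}\le0$. By Theorems 1 and 2, it is defined by (4) for some $c\ne0$ satisfying (F1).

If $z_{j_0}=0$ on all of $T_c$, then (F1) makes $h(c)-cz$ a positive multiple of $z_{j_0}$. In that case $c$ is a multiple of $e_{j_0^c}$ and (4) reads $x_{j_0}\ge0$, which was excluded. So some $z\in T_c$ has $z_{j_0}=1$. For every $k\notin W$ we then have $z^k\in T_c$. Together with (F1), this gives $\dim T_c=(|W|-1)+(n-|W|)=n-1$. □

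The star inequalities are the cases of Theorem 3 that come from the bounds $z_j\le1$.

**Corollary 1** *In the setting of Theorem 3, let $j\ne j_0^c$. Then $y(I_j)\le1-x_j$ defines a facet of $P$ if and only if $j^c\notin\Phi$ and, in case $j\ne j_0$, some $z\in T$ has $z_j=1$ and $z_{j_0}=0$.*

*Proof* If $j^c\in\Phi$, the inequality is the sum of (1) and $y(I_j)\le x_{j^c}$, so it defines no facet. Otherwise it is (4) with $c=e_j$, and we must decide whether $z_j=1$ is a facet of $K$. For $j=j_0$ this face is an $(n-1)$-cube. For $j\neq j_0$ it contains the $(n-2)$-cube $z_j=z_{j_0}=1$, and it is a facet exactly when it contains a further point of $T$. □

**Remark 1** The facet claim of [13, Theorem 6] needs the condition $j^c\notin\Phi$. In the original attributes, take centers $0000$ and $1110$ with leaves $A_1=1000$ and $A_2=0110$. This is a star set, and that theorem lists $y_1\le1-x_5$. This inequality is valid, but it is the sum of $y_1\le x_1$ and $x_1+x_5\le1$.

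### 2.2 Facets from arbitrary sets of terms

We now drop the clique assumption and fix a literal $j$ with $I_j\ne\emptyset$. Call $j$ *regular* if, for every attribute $k$ other than its own, some $z\in T$ has $z_j=1$ and $z^k\in T$. For each $k$ there are $2^{n-2}$ disjoint candidate pairs $\{z,z^k\}$. So $j$ is regular whenever it is true at fewer than $2^{n-2}$ of the $-$ observations.

Let $Q_j$ be the projection of $P$ onto $(y_i)_{i\in I_j}$. Its vertices are the incidence vectors of the subsets of $I_j$ that one pattern can cover. It contains $0$ and the unit vectors, so it is full-dimensional. Let $Q_j^\circ$ be the corresponding projection of the face $x_j=x_{j^c}=0$. By (A), $0\in Q_j^\circ\subseteq Q_j$.

**Theorem 4** *Let $j$ be a regular literal.*

*(a) Let $a\in\mathbb R^{I_j}$ satisfy $\max_{Q_j}ay=1$, and put $\rho=\max_{Q_j^\circ}ay\in[0,1]$. Then*
$$ay\le\rho(1-x_j)+(1-\rho)x_{j^c}\tag{6}$$
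*is valid for $P$. It defines a facet of $P$ if and only if $ay\le1+\rho$ defines a facet of the Minkowski sum $Q_j+Q_j^\circ$. In particular, every facet $ay\le1$ of $Q_j$ yields a facet of $P$.*

*(b) For $a\in\mathbb R^{S^+}$, the inequality $ay\le1-x_j$ defines a facet of $P$ if and only if $a$ vanishes outside $I_j$ and $ay\le1$ defines a facet of $Q_j$ that meets $Q_j^\circ$.*

*Proof* (a) A solution has $x_j=1$, or $x_{j^c}=1$, or neither. The right side of (6) is then $0$, $1$ or $\rho$, respectively. In the first case $y$ vanishes on $I_j$. Hence (6) is valid.

Let $G$ and $G^\circ$ be the faces of $Q_j$ and $Q_j^\circ$ that maximize $ay$. We determine the functions $f=\alpha x+\beta y-\gamma$ that vanish at all solutions where (6) is tight.

*Case 1* ($x_j=1$). All these solutions are tight. For each other attribute $k$, regularity provides patterns $z,z^k,z\wedge z^k$ containing $j$. They give $\alpha_k=\alpha_{n+k}=0$. For $i\notin I_j$, the solutions $(A_i,0)$ and $(A_i,e_i)$ give $\beta_i=0$. By (A), a solution with $x_j=1$ exists. Therefore $f$ vanishes in this case exactly when
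$$f=\gamma(x_j-1)+\alpha_{j^c}x_{j^c}+\sum_{i\in I_j}\beta_iy_i .$$

*Case 2* ($x_j=x_{j^c}=0$). Such an $f$ vanishes at the tight solutions exactly when $\beta y=\gamma$ on $G^\circ$.

*Case 3* ($x_{j^c}=1$). Every vertex of $G$ is nonzero, so it comes from a solution with $x_j=0$. In that solution we may set $x_{j^c}=1$, after setting $y_i=0$ outside $I_j$. So $f$ vanishes at the tight solutions exactly when $\beta y=\gamma-\alpha_{j^c}$ on $G$.

Thus the functions $f$ correspond linearly and bijectively to the vectors $\beta\in\mathbb R^{I_j}$ for which $\beta y$ is constant on $G$ and constant on $G^\circ$. These form a space of dimension $|I_j|-\dim(G+G^\circ)$. Since $G+G^\circ$ is the face of $Q_j+Q_j^\circ$ defined by $ay\le1+\rho$, the criterion follows. The last claim follows from $\dim G\le\dim(G+G^\circ)\le|I_j|-1$.

(b) Suppose that $ay\le1-x_j$ defines a facet. For each $i$ the facet contains a solution with $y_i=1$, and lowering $y_i$ shows that $a_i\ge0$. For $i\notin I_j$, the solution $(A_i,e_i)$ gives $a_i\le0$. So $a$ vanishes outside $I_j$.

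The facet differs from (1), so it contains a solution with $x_j=x_{j^c}=0$. Hence $\max_{Q_j}ay=\rho=1$. Then $G^\circ\subseteq G$ and $\dim(G+G^\circ)=\dim G$, so $G$ is a facet of $Q_j$ by (a). The converse is (a) with $\rho=1$. □

**Remark 2** The right side of (6) interpolates between the two forms $1-x_j$ and $x_{j^c}$ used in [13]. Example 3 shows that intermediate values of $\rho$ occur. The Minkowski sum in (a) reflects the familiar face structure of Cayley embeddings; see [10].

### 2.3 One relaxation for all cliques

The inequalities (4) can be superpolynomial in number even for one clique (Example 2). Nevertheless, they can all be imposed together. We use the product construction of Lovász and Schrijver [6], with the cone over the theta body [4] of the conflict graph as one factor.

**Theorem 5** *There is a convex set $\Theta\supseteq P$ that satisfies every valid $C$-admissible inequality for every clique $C$. It has an explicit semidefinite formulation with $O(n(m^-)^2)$ blocks of order $m^++1$ and polynomially many linear constraints.*

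*Proof* *Step 1. A relaxation of the patterns.* For $\ell\in S^-$, define an affine map $\pi_\ell$ by
$$\pi_\ell(x)_j=\begin{cases}1-x_{j^c},&A_{\ell j}=1,\\ x_j,&A_{\ell j}=0.\end{cases}$$
Let $R$ be the polytope of all $x\ge0$ that satisfy (1) and $\pi_\ell(x)\in K$ for every $\ell\in S^-$. If $x$ is a pattern, then $\pi_\ell(x)$ is a point covered by $x$. Hence $R$ contains all patterns.

We claim that, for all $x\in R$ and reduced $c$,
$$\sum_jc_j(1-x_{j^c})\le h(c).\tag{7}$$
This is clear if $h(c)=\sum_jc_j$. Otherwise, any point at which all literals of $\operatorname{supp}c$ are true is a $-$ observation $A_\ell$. The left side of (7) then equals $c\,\pi_\ell(x)\le h(c)$. Taking $c=A_\ell$ in (7) also gives $x(J_\ell)\ge1$ on $R$.

The convex hull of the 0–1 vectors of length $n$ outside a list of $m$ vectors has an explicit extended formulation with $O(nm)$ variables and constraints [1, Theorem 12 and its proof]. Using one copy for each $\ell$, we can write
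$$R=\{Ef: Df=b,\ f\in\mathbb R^s_+\},\qquad s=O(n(m^-)^2).$$

*Step 2. The set $\Theta$.* Let $\Gamma$ be the cone of all $(t,w)\in\mathbb R\times\mathbb R^{S^+}$ for which some matrix $M\succeq0$, indexed by $\{0\}\cup S^+$, satisfies
$$M_{00}=t,\qquad M_{0i}=M_{ii}=w_i,\qquad M_{ii'}=0\ \text{ if } i,i'\text{ conflict}.$$
On $\Gamma$ we have $w\ge0$. For a clique $C$, the vector $\xi=e_0-\sum_{i\in C}e_i$ gives $t-w(C)=\xi^{\mathsf T}M\xi\ge0$.

Let $\Theta$ consist of the $(x,y)$ for which there are $f$ and $f^i$ $(i\in S^+)$ in $\mathbb R^s$ with
$$x=Ef,\qquad Df=b,\qquad Df^i=y_ib,\qquad (Ef^i)_j=0\quad(j\in J_i),$$
$$(1,y)\in\Gamma,\qquad \bigl(f_r,(f^i_r)_{i\in S^+}\bigr)\in\Gamma\quad(r=1,\dots,s).$$
For a solution $(x,y)$, choose $f\ge0$ representing $x$, put $f^i=y_if$, and use multiples of the matrix $\binom1y\binom1y^{\mathsf T}$. This shows that $P\subseteq\Theta$.

*Step 3. The implied inequalities.* Let $(x,y)\in\Theta$ and let $C$ be a clique. Then $x\in R$, $y\ge0$ and $y(C)\le1$. By Theorem 1, it remains to verify (4).

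If $g\ge0$ and $Dg=\lambda b$ with $\lambda\ge0$, then $Eg\in\lambda R$. For $\lambda=0$ this holds because $R$ is nonempty and bounded. Apply this to each $f^i$ and to $f-\sum_{i\in C}f^i\ge0$. We obtain
$$x=\bigl(1-y(C)\bigr)x^0+\sum_{i\in C}y_ix^i,$$
where $x^0,x^i\in R$ and $x^i$ vanishes on $J_i$. (Take $x^i=A_i$ if $y_i=0$.)

By (1) and (7), $c\hat x^0\le h(c)$. We also claim that $\hat x^i_j\le A_{ij}$ for all $j$. This is immediate unless $A_{ij}=0$ and $j^c\in\Phi$. In that case, flipping $A_i$ in the attribute of $j$ gives a $-$ observation $A_\ell$ with $J_\ell\setminus J_i=\{j^c\}$. So $x^i(J_\ell)\ge1$ forces $x^i_{j^c}=1$, and $\hat x^i_j=0$.

Since $x\mapsto\hat x$ is affine, we conclude that $c\hat x\le(1-y(C))h(c)+\sum_{i\in C}y_i\,cA_i$. This is (4). □

The next result explains the sign condition. It also determines how the size of a complete linear description depends on the number of stars.

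**Proposition 1** *Let the data form a set of $q$ stars as in Definition 2.*

*(a) Validity of a $C$-admissible inequality can be decided in polynomial time. The problem becomes coNP-hard if either "$j\in\Phi$" or "$\alpha_{j^c}\ge0$" is deleted from Definition 3.*

*(b) $P$ has a linear extended formulation with $O(m^+n2^q)$ inequalities. There are instances with $m^+=q$ and $n=O(q^2)$ that require $2^{\Omega(q)}$.*

*Proof* By the proof of Theorem 1, a $C$-admissible inequality is valid exactly when $\varepsilon\ge0$ and all $\mu_i\ge0$. Step 5 of the proof of Theorem 2 computes $h(c)$ in polynomial time.

For the upper bound in (b), read a term attribute by attribute and record the set of centers excluded so far. The patterns become the source–sink paths of an acyclic digraph with at most $3n2^q$ arcs. Their convex hull $P_0$ is thus a linear image of its unit flow polytope. Let $P_i$ be the face $x(J_i)=0$ of $P_0$. Since $S^+$ is a clique, $P$ is the convex hull of $P_0\times\{0\}$ and the polytopes $P_i\times\{e_i\}$. By Balas's theorem [2], the convex hull of polytopes with formulations of sizes $s_i$ has one of size at most $\sum_i(s_i+1)$.

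For the lower bounds, let $V_1,\dots,V_r$ be distinct nonempty subsets of a set $V$. Use the attributes $V\cup\{u_0,\dots,u_{r+1}\}$, and identify a point with its set of true attributes. Take the centers $V_t$ with leaves $V_t\cup\{u_t\}$ for $1\le t\le r$. Add the center $\{u_0\}$ with leaf $A_0=\emptyset$. All centers are zero on $u_1,\dots,u_{r+1}$, and $u_{r+1}$ is zero at every leaf, so this is a star set.

A term covering $A_0$ contains only negated attributes. It is a pattern exactly when it contains $u_0^c$ and the set $\{v\in V:x_{v^c}=1\}$ meets every $V_t$. Hence each of
$$\tau y_0\le\sum_{v\in V}x_{v^c},\qquad\qquad \tau\le\sum_{v\in V}x_{v^c}+\tau\sum_{k\in N}x_k$$
is valid exactly when every hitting set of $V_1,\dots,V_r$ has at least $\tau$ elements. Deciding this is coNP-hard [5]. The first inequality, with $C=\{0\}$, meets Definition 3 except for "$j\in\Phi$". The second, with $C=\emptyset$ and hence $\Phi=\mathcal N$, meets it except for "$\alpha_{j^c}\ge0$".

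Finally, let $V$ be the edge set of the complete graph on an even number $r\ge4$ of nodes, and let $V_t$ consist of the edges at node $t$. The face of $P$ given by $y_0=1$ and $\sum_{v\in V}x_{v^c}=r/2$ projects onto the perfect matching polytope. Every linear extended formulation of that polytope has $2^{\Omega(r)}$ inequalities [8]. □

## 3 Illustrative examples: construction and strength of the new facets

**Example 1 (The dataset of [13, Table 1])** Here $n=10$. Listed by their true attributes, the $+$ observations $A_1,\dots,A_6$ are
$$\{1\},\quad\{2,8,9\},\quad\{5,8\},\quad\{3,5,7,8\},\quad\{7,8\},\quad\{4,6,7,8\},$$
and the $-$ observations $A_7,\dots,A_{10}$ are
$$\emptyset,\quad\{6,7,8\},\quad\{8,9\},\quad\{5,7,8\}.$$

Theorem 3 applies with $j_0=10$ and $\Phi=\{1,2,3,4,10\}$. All ten neighbors of each center lie in $T$, so each inequality $A_\ell z\le9$ defines a facet of $K$. This gives four facets of $P$. The one for $\ell=7$ is
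$$2y_2+y_3+3y_4+y_5+3y_6+\sum_{j=15}^{19}x_j\le4+x_1+x_2+x_3+x_4+x_{10}.$$

The vector $(x,y)=\frac12(A_3,e_3)+\frac12(A_7,0)$ violates this inequality by $\frac12$. Yet it satisfies every valid inequality that omits both variables of some attribute $k$, because $(A_7^k,0)$ is a solution. These include all 22 inequalities that [13] derives from this star set. It also satisfies every valid inequality in $x$ alone, because $x$ is the midpoint of the points $\{5\}$ and $\{8\}$ of $T$.

**Example 2 (Many facets from one star set)** Let $r\ge4$, and divide $2r$ attributes into $r$ pairs. The centers are all sets of at most two of these attributes, except the $r$ pairs. There are $q=2r^2+1$ centers. Add a set $Z$ of $q+1$ attributes, false at all centers. Give each center one leaf by flipping an attribute of $Z$ reserved for it. This is a star set with $n=2r+q+1$.

Let $X$ contain one attribute from each pair, and let $X'$ contain their partners. Then
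$$z(X)+2z(X')+3z(Z)\ge3$$
holds on $T$. It is tight at the triples in $X$, at the $r$ pairs, and at the singletons in $Z$. These vectors have rank $n$ in the original attributes, so the inequality defines a facet of $K$.

Theorem 3 therefore gives $2^r=2^{\Omega(\sqrt n)}$ facets of $P$, each containing $q-1$ of the $y$-variables. The same star set has at most $2n$ inequalities (3).

**Example 3 (A gap that cliques cannot close)** Let $m\ge4$. Take $m$ blocks of $m$ attributes each, and one more attribute $j$ that is false at all observations. The $+$ observations are the $m$ blocks, and the $-$ observations are the unions of three blocks.

A term covering three blocks covers their union. Any two blocks are covered by the pattern that negates all attributes of the other blocks. So every clique has at most one member, and
$$Q_j=Q_j^\circ=\{y\in[0,1]^m:y(S^+)\le2\}.$$
By Theorem 4, $y(S^+)\le2(1-x_j)$ defines a facet of $P$. With $x_j\ge0$, it gives the exact bound $2$ on $y(S^+)$.

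Now let $x^*$ equal $1/m$ on the negated block attributes and $0$ elsewhere, and let $y^*_i=1-1/m$ for all $i$. Fix $i$ and build a random solution as follows. Negate one uniformly chosen attribute in each block other than $i$, which gives a pattern covering $A_i$. With probability $1-1/m$, set $y=e_i$. Otherwise, also negate all of block $i$ and set $y=0$.

The mean of this solution is $(x^*,y_i^*e_i)$. Hence $(x^*,y^*)$ satisfies every valid inequality whose $y$-variables belong to a clique, whatever its coefficients. Its objective value is $m-1$.

Finally, add as $-$ observations all unions of two blocks with $\{j\}$. The literal $j$ remains regular and $Q_j$ is unchanged, while $Q_j^\circ$ becomes the simplex $\{y\ge0:y(S^+)\le1\}$. Now $\rho=\frac12$, and Theorem 4 gives the facet $y(S^+)\le1-x_j+x_{j^c}$.

## 4 Conclusion

For a full-dimensional pattern generation polytope, we determined all admissible facets supported on a clique, and all facets $ay\le1-x_j$ for a regular literal $j$. For a star set, the inequalities of Yan and Ryoo come from the bounds of $K$, and every facet of $K$ that is not a bound supplies a further facet of $P$. A semidefinite relaxation of polynomial size enforces the admissible inequalities of all cliques together.

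These results are polyhedral, and we have not run numerical experiments. Whether the new facets shorten solution times on benchmark data remains to be tested.
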